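\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\bhx}{\widehat{\mathbf{x}}}

\title{Recovery of graph signals from local aggregations\\
with successive subtractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof of the aggregation sampling theorem of Marques, Segarra, Leus
and Ribeiro is given. The theorem states that a graph signal with $K$ known
frequencies is determined by $K$ successive aggregations at one node, provided
that the eigenvalues are distinct and none of the $K$ eigenvectors vanishes
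at that node. The proof is an induction in which one subtraction removes one
frequency and uses up one sample. It needs no Vandermonde matrix,
interpolating polynomial or rank argument, and it computes the signal. The
subtraction is a classical elimination step, applied here directly to the
signal. The results for equally spaced samples and for unknown frequency
support follow in a few lines. We also characterize the signals that are
identified when the support is unknown, and close with a worked example.
\end{abstract}

\section{Introduction}\label{S:intro}

Graph signal processing takes the eigenvectors of a shift operator as its
frequency basis \cite{shuman,sandryhaila}. A basic question is which
measurements determine a signal that involves few of these eigenvectors.
Marques, Segarra, Leus and Ribeiro showed that all the measurements can be
taken at one node, by recording the value seen there as the shift is applied
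repeatedly \cite{marques}. Their main theorem gives conditions under which
$K$ samples recover a signal with $K$ known frequencies
\cite[Prop.~1]{marques}. A companion result uses $2K$ samples when the
frequencies are unknown \cite[Prop.~2]{marques}.

The original proofs factor the sampling matrix and quote the invertibility of
Vandermonde matrices. The same fact is used for diagonalizable operators in
dynamical sampling \cite[Thm.~2.2]{acmt}, a theory that has been applied to
bandlimited graph signals in \cite{abkmp,bulai}. The main theorem also follows
from the Popov--Belevitch--Hautus (PBH) observability test \cite{hautus}. The
simplest self-contained earlier argument that we know of isolates each
frequency with a Lagrange polynomial in the shift. Emmrich, Juhnke-Kubitzke
and Kunis use these filters for sampling near one node
\cite[eq.~(3.1)]{emmrich}.

This paper proves the theorem from the definition of an eigenvector alone. If
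$\bS$ is the shift and $\lambda$ is one of the frequencies of $\bx$, then
$\bS\bx-\lambda\bx$ has one frequency fewer than $\bx$, and we know one sample
fewer of it. The recovery problem therefore reduces to a smaller copy of
itself. This subtraction is not our invention. It drives the textbook proof
that eigenvectors with distinct eigenvalues are independent \cite{axler}, it
is the elimination step of the Bj\"orck--Pereyra algorithm for Vandermonde
systems \cite{bjorck}, and it is used to annihilate graph frequencies in
\cite{percolation}. Our contribution is to show that this one step can replace
the whole proof of the sampling theorem.

Section~\ref{S:model} fixes the model. Section~\ref{S:band} reviews the
existing arguments, gives the proof in Section~\ref{Ss:proof}, and compares
them. Section~\ref{S:support} treats unknown supports,
Section~\ref{S:example} works through an example, and Section~\ref{S:concl}
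concludes.

\noindent\textbf{Notation:} Vectors and matrices are bold and may be complex.
We write $[\bx]_i$ for entry $i$ of $\bx$, $\|\bx\|_0$ for its number of
non-zero entries, and $\be_k$ for the $k$-th canonical vector. We set
$0^0:=1$.

\section{Aggregation sampling of graph signals}\label{S:model}

A signal on a graph with $N$ nodes is a vector $\bx$ of length $N$. A shift is
an $N\times N$ matrix $\bS$ whose off-diagonal entries are supported on the
edges. The sparsity pattern plays no role below, so $\bS$ may be any square
matrix. Fix a node $i$. The \emph{samples} of $\bx$ are
\begin{equation}\label{E:samples}
y_l:=[\bS^l\bx]_i,\qquad l=0,1,2,\ldots
\end{equation}
The signal is \emph{$K$-bandlimited} if
\begin{equation}\label{E:band}
\bx=\sum_{k=1}^K\hx_k\bv_k,\qquad \bS\bv_k=\lambda_k\bv_k,
\end{equation}
where the eigenpairs $(\lambda_k,\bv_k)$ are known and the coefficients
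$\hx_k$ are not.

In \cite{marques}, the shift is diagonalizable,
$\bS=\bV\boldsymbol{\Lambda}\bV^{-1}$, and the $\bv_k$ are columns of $\bV$.
The samples taken there are $y_0,\ldots,y_{K-1}$ or, more generally,
\begin{equation}\label{E:spaced}
s_l:=y_{n_0-1+lN_0},\qquad l=0,\ldots,M-1,
\end{equation}
for positive integers $n_0$, $N_0$ and $M$. This is the pattern chosen by the
selection matrix $\mathbf{C}_M(n_0,N_0)$ of \cite{marques}.

\section{Recovery of bandlimited graph signals}\label{S:band}

We first recall the existing arguments for comparison. The proof in
Section~\ref{Ss:proof} uses none of them.

\subsection{Recovery with matrices and polynomials}\label{Ss:old}

The proof in \cite{marques} writes the map from coefficients to samples as a
Vandermonde matrix times a diagonal matrix. It then quotes the invertibility
of the first factor. That fact carries the entire difficulty, since it is
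itself an instance of the theorem: take $N=K$ and any invertible $\bV$ whose
$i$-th row consists of ones. Quoting the PBH test likewise moves the work into
a result that contains the theorem.

The Lagrange argument does the work explicitly. For each $k$, it builds the
polynomial
\begin{equation}\label{E:lagrange}
p_k(t):=\prod_{j\leq K,\;j\neq k}\frac{t-\lambda_j}{\lambda_k-\lambda_j}.
\end{equation}
Evaluating $p_k(\bS)$ on each eigenvector gives $p_k(\bS)\bx=\hx_k\bv_k$
\cite[eq.~(3.1)]{emmrich}. Expanding $p_k$ in powers of $t$ then shows that
entry $i$ of this vector is a combination of $y_0,\ldots,y_{K-1}$.

\subsection{Recovery with one subtraction}\label{Ss:proof}

It is not necessary to isolate every frequency. Removing one is enough, as the
following proof of \cite[Prop.~1]{marques} shows.

\begin{proposition}\label{P:main}
Let $\bx$ be as in \eqref{E:band}, and suppose that\\
i) $\lambda_1,\ldots,\lambda_K$ are distinct; and\\
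ii) $[\bv_1]_i,\ldots,[\bv_K]_i$ are non-zero.\\
Then $\hx_1,\ldots,\hx_K$, and hence all $N$ entries of $\bx$, can be computed
from $y_0,\ldots,y_{K-1}$.
\end{proposition}

\begin{IEEEproof}
Use induction on $K$, the case $K=0$ being empty. The signal
\begin{equation}\label{E:step}
\bS\bx-\lambda_K\bx=\sum_{k=1}^{K-1}(\lambda_k-\lambda_K)\,\hx_k\bv_k
\end{equation}
is $(K-1)$-bandlimited, and its first $K-1$ samples are the known numbers
$y_{l+1}-\lambda_Ky_l$, $0\leq l\leq K-2$. By induction we can compute its
coefficients, which by i) give $\hx_1,\ldots,\hx_{K-1}$. By ii), the equation
$y_0=\sum_{k=1}^K\hx_k[\bv_k]_i$ then gives $\hx_K$.
\end{IEEEproof}

\subsection{Discussion}\label{Ss:discussion}

Proposition~\ref{P:main} says in particular that the $K\times K$ matrix taking
coefficients to samples is injective, and so invertible. This is the form in
which \cite{marques} uses the theorem. The proof applies the inverse without
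forming it. Each level of the recursion takes $O(K)$ arithmetic operations, so
the coefficients cost $O(K^2)$, as in \cite{bjorck}.

Neither condition can be dropped when the $\bv_k$ are columns of $\bV$. If
$[\bv_k]_i=0$, every sample of $\bv_k$ is zero. If ii) holds but
$\lambda_j=\lambda_k$ with $j\neq k$, the same is true of the non-zero signal
$[\bv_j]_i\bv_k-[\bv_k]_i\bv_j$.

Compared with \cite{marques}, the proof dispenses with both the factorization
lemma and the quoted Vandermonde theorem. Compared with the Lagrange argument,
it dispenses with constructing the polynomials \eqref{E:lagrange}, evaluating
them at a matrix, and expanding them. These steps are replaced by an induction
and one scalar equation. When the induction is unrolled, it uses one chain of
$K-1$ factors $\bS-\lambda_j\bI$, whereas \eqref{E:lagrange} uses $K$ products
of that length. This second saving is modest, because the Lagrange argument is
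already short. It does have a concrete benefit: the induction still works when
there is no eigenbasis to isolate (Remark~\ref{R:jordan}).

\begin{remark}\label{R:spaced}
The equally spaced patterns of \cite[Remark~1]{marques} need no separate
argument. The numbers \eqref{E:spaced} are the first $M$ samples, for the
shift $\bS^{N_0}$, of the signal
\[
\bS^{n_0-1}\bx=\sum_{k=1}^K\lambda_k^{n_0-1}\hx_k\bv_k.
\]
Suppose that $M\geq K$, that ii) holds, and that
$\lambda_1^{N_0},\ldots,\lambda_K^{N_0}$ are distinct.
Proposition~\ref{P:main} then yields each $\lambda_k^{n_0-1}\hx_k$. This gives
$\hx_k$ whenever $n_0=1$ or $\lambda_k\neq0$.
\end{remark}

\begin{remark}\label{R:jordan}
The same induction proves the sufficiency of the single-output PBH condition
\cite{hautus}, with no diagonalizability. Let
$\mathcal{U}\subseteq\mathbb{C}^N$ be an $\bS$-invariant subspace of dimension
$K$ in which no eigenvector vanishes at $i$. We claim that any
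$\bx\in\mathcal{U}$ whose first $K$ samples vanish is zero. This is clear for
$K=0$. Otherwise, pick an eigenvalue $\lambda$ of $\bS$ on $\mathcal{U}$. Then
$(\bS-\lambda\bI)\mathcal{U}$ is an invariant subspace of $\mathcal{U}$ of
dimension at most $K-1$. It contains $\bS\bx-\lambda\bx$, whose first $K-1$
samples vanish, so $\bS\bx=\lambda\bx$ by induction. Since $[\bx]_i=0$, the
hypothesis forces $\bx=\mathbf{0}$.
\end{remark}

\section{Identifying an unknown frequency support}\label{S:support}

Now let $\bS=\bV\boldsymbol{\Lambda}\bV^{-1}$ with
$\bV=[\bv_1,\ldots,\bv_N]$, and let $\bx=\bV\bhx$ with $\|\bhx\|_0\leq K$. The
positions of the non-zero coefficients are unknown. We observe
\eqref{E:spaced} with $M\geq\min(2K,N)$, which covers $M=2K$ and also allows
$K>N/2$. Put
\[
\mu_k:=\lambda_k^{N_0},\qquad g_k:=\lambda_k^{n_0-1}[\bv_k]_i.
\]
Following \cite{marques}, we seek the sparsest $\bc\in\mathbb{C}^N$ for which
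$\bV\bc$ has the observed samples:
\begin{equation}\label{E:l0}
\min_{\bc}\;\|\bc\|_0\quad\text{s.t.}\quad
\sum_{k=1}^Ng_k\mu_k^lc_k=s_l,\;\;0\leq l<M.
\end{equation}
Since $\bhx$ is feasible, a minimizer exists, and every minimizer satisfies
$\|\bc\|_0\leq\|\bhx\|_0\leq K$.

\subsection{Joint recovery of the signal and its support}

The next statement contains \cite[Prop.~2]{marques}. It reduces to the case of
known support by the usual device of merging two supports \cite{donoho}.

\begin{proposition}\label{P:sparse}
Suppose that all $\lambda_k$ and all $[\bv_k]_i$ are non-zero, and that
$\mu_1,\ldots,\mu_N$ are distinct. Then \eqref{E:l0} has a unique minimizer
$\bc$, and $\bx=\bV\bc$.
\end{proposition}

\begin{IEEEproof}
Let $\bc$ be a minimizer. The supports of $\bc$ and $\bhx$ together contain at
most $\min(2K,N)\leq M$ frequencies. The signals $\bV\bc$ and $\bx$ are
bandlimited to this set and have the same samples \eqref{E:spaced}. Hence
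$\bc=\bhx$ by Remark~\ref{R:spaced}.
\end{IEEEproof}

\subsection{Conditions on the active frequencies}

A comment in the proof of \cite[Prop.~2]{marques} adds that the eigenvalue
conditions are needed only for the active frequencies, that is, those with
$\hx_k\neq0$. For completeness, we prove an exact version of this comment. Its
sufficiency part is close to \cite[Thm.~3.2 and Remark~3.6]{emmrich}, which
treats consecutive powers of the Laplacian by Prony's method.

\begin{proposition}\label{P:exact}
The vector $\bhx$ is the unique minimizer of \eqref{E:l0} if and only if, for
every active $k$,\\
a) $g_k\neq0$; and\\
b) $g_j=0$ for every $j\neq k$ with $\mu_j=\mu_k$.
\end{proposition}

\begin{IEEEproof}
If a) fails for an active $k$, then $\bhx-\hx_k\be_k$ is feasible and sparser
than $\bhx$. If b) fails for an active $k$ and some $j$, then
$\bhx-\hx_k\be_k+(g_k/g_j)\hx_k\be_j$ is feasible, differs from $\bhx$, and
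has no more non-zero entries. So both conditions are necessary.

Conversely, assume a) and b). Let $\bc$ be a minimizer and put
$\bd:=\bhx-\bc$, so that $\|\bd\|_0\leq M$. For each distinct value $\mu$ among
the $\mu_j$, define
\[
\bu_\mu:=\sum_{j:\,\mu_j=\mu}\lambda_j^{n_0-1}d_j\bv_j.
\]
Then $\bS^{N_0}\bu_\mu=\mu\bu_\mu$, and at most $M$ of these vectors are
non-zero. Since $\bhx$ and $\bc$ are feasible, the first $M$ samples of
$\sum_\mu\bu_\mu$ for the shift $\bS^{N_0}$ vanish. Discard the terms with
$[\bu_\mu]_i=0$, which contribute to no sample. If any terms remained, they
would satisfy i) and ii), and the coefficient vectors $(1,\ldots,1)$ and
$(0,\ldots,0)$ would give the same samples. This contradicts
Proposition~\ref{P:main}. Therefore, for every $\mu$,
\[
0=[\bu_\mu]_i=\sum_{j:\,\mu_j=\mu}g_jd_j.
\]
Taking $\mu=\mu_k$ with $k$ active, a) and b) give $d_k=0$. Thus $\bc$ agrees
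with $\bhx$ on the support of $\bhx$, and $\|\bc\|_0\leq\|\bhx\|_0$ forces
$\bc=\bhx$.
\end{IEEEproof}

Condition b) compares each active eigenvalue with the inactive ones as well.
Distinctness among the active eigenvalues alone is not enough. For the
adjacency matrix of a triangle, take the eigenbasis $[1,1,1]^T$, $[1,2,-3]^T$,
$[1,-3,2]^T$, with eigenvalues $2,-1,-1$. The last two vectors each have one
active frequency, and their samples at node $1$ coincide.

\section{Numerical example}\label{S:example}

Let $\bS$ be the adjacency matrix of the undirected cycle with six nodes, and
take
\begin{align*}
\bv_1&=[1,1,1,1,1,1]^T, & \lambda_1&=2,\\
\bv_2&=[2,1,-1,-2,-1,1]^T, & \lambda_2&=1,\\
\bv_3&=[2,-1,-1,2,-1,-1]^T, & \lambda_3&=-1.
\end{align*}
At node $1$, the $3$-bandlimited signal $\bx=[11,0,-4,3,-4,0]^T$ has samples
$(11,0,14)$. Removing $\lambda_3$ and then $\lambda_2$ shortens this list:
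\[
(11,0,14)\;\longrightarrow\;(11,14)\;\longrightarrow\;(3).
\]
The last list belongs to $3\bv_1$. The middle one therefore belongs to the
signal with coefficients $3/(2-1)=3$ and $(11-3)/2=4$. One more step gives
$\hx_1=3/(2+1)=1$, $\hx_2=4/(1+1)=2$ and $\hx_3=(11-1-4)/2=3$. Indeed,
$\bx=\bv_1+2\bv_2+3\bv_3$.

\section{Conclusions}\label{S:concl}

The aggregation sampling theorem was proved by induction from the single
identity \eqref{E:step}, which trades one sample for one frequency. The proof
quotes no auxiliary result and is itself a recovery algorithm. Equally spaced
samples were handled by replacing the shift with a power of it, and unknown
supports by applying the theorem to the union of two supports.

\begin{thebibliography}{12}

\bibitem{shuman}
D.~I. Shuman, S.~K. Narang, P.~Frossard, A.~Ortega, and P.~Vandergheynst,
``The emerging field of signal processing on graphs,'' \emph{IEEE Signal
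Process. Mag.}, vol.~30, no.~3, pp. 83--98, 2013.

\bibitem{sandryhaila}
A.~Sandryhaila and J.~M.~F. Moura, ``Discrete signal processing on graphs,''
\emph{IEEE Trans. Signal Process.}, vol.~61, no.~7, pp. 1644--1656, 2013.

\bibitem{marques}
A.~G. Marques, S.~Segarra, G.~Leus, and A.~Ribeiro, ``Sampling of graph
signals with successive local aggregations,'' \emph{IEEE Trans. Signal
Process.}, vol.~64, no.~7, pp. 1832--1843, 2016. Numbering follows
arXiv:1504.04687.

\bibitem{acmt}
A.~Aldroubi, C.~Cabrelli, U.~Molter, and S.~Tang, ``Dynamical sampling,''
\emph{Appl. Comput. Harmon. Anal.}, vol.~42, pp. 378--401, 2017. Numbering
follows arXiv:1409.8333.

\bibitem{abkmp}
A.~Aldroubi, V.~Bailey, I.~Krishtal, B.~Miller, and A.~Petrosyan,
``Reconstructing graph signals from noisy dynamical samples,''
arXiv:2411.12670, 2024.

\bibitem{bulai}
I.~M. Bulai, C.~Cabrelli, E.~Cordero, U.~Molter, and S.~Saliani, ``Dynamical
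sampling in graph Paley--Wiener spaces,'' arXiv:2609.25472, 2026.

\bibitem{hautus}
M.~L.~J. Hautus, ``Controllability and observability conditions of linear
autonomous systems,'' \emph{Indag. Math.}, vol.~31, pp. 443--448, 1969.

\bibitem{emmrich}
T.~Emmrich, M.~Juhnke-Kubitzke, and S.~Kunis, ``Two subspace methods for
frequency sparse graph signals,'' arXiv:2310.11292, 2023.

\bibitem{axler}
S.~Axler, \emph{Linear Algebra Done Right}, 3rd~ed. Springer, 2015.

\bibitem{bjorck}
\AA.~Bj\"orck and V.~Pereyra, ``Solution of Vandermonde systems of
equations,'' \emph{Math. Comp.}, vol.~24, pp. 893--903, 1970.

\bibitem{percolation}
S.~Segarra, A.~G. Marques, G.~Leus, and A.~Ribeiro, ``Reconstruction of graph
signals through percolation from seeding nodes,'' arXiv:1507.08364, 2015.

\bibitem{donoho}
D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general
(nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Nat.
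Acad. Sci.}, vol. 100, no.~5, pp. 2197--2202, 2003.

\end{thebibliography}

\end{document}
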